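# A Sharp Threshold for Scale Fragility in Heterogeneous High-Order Consensus on Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study consensus among $N$ integrator chains of order $n\ge3$ over a weighted directed graph. Tegling, Bamieh and Sandberg showed that identical fixed gains lose stability when the algebraic connectivity tends to zero. We let each agent apply its own linear controller to its weighted sum of relative measurements. The controllers have bounded order, unit static gain and a uniform low-frequency bound, and a number $h\in[0,1]$ measures how much they differ. We prove that consensus requires
$$\mu\ge c\min\{1,\ N^{-1}\log(N/h)\},$$
where $\mu$ is the smallest modulus of a non-zero Laplacian eigenvalue. For bounded degrees, the case $h=0$ recovers the known theorem. Over directed graphs, the bound is optimal up to a constant factor. For every sufficiently small $h>0$, we construct arbitrarily large planar directed graphs, with at most three neighbors per agent and $\mu$ of this order, on which mistuning two agents gives consensus. Such designs cannot be robust. On any directed graph, the stabilizing values of a common loop gain in a bounded interval have measure at most $C\exp(-c\mu^{-1/7})$. Hence, in bounded-degree families with vanishing algebraic connectivity, every design in our class is scale fragile for almost every loop gain.

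## 1. Introduction

The stability analysis of consensus networks usually starts from a modal decomposition. If all agents use the same controller, the closed loop splits into one small system for each Laplacian eigenvalue (Fax and Murray, 2004). This applies in particular to the high-order consensus algorithm of Ren et al. (2007), in which each agent is a chain of $n$ integrators driven by relative state feedback.

Tegling et al. (2023, Theorem 3.1) used this decomposition to prove a *scale fragility*. For $n\ge3$, no fixed gains achieve consensus throughout a family of directed graphs whose algebraic connectivity $\mathrm{Re}\,\lambda_2$ tends to zero. Earlier results of this kind concern vehicle formations with symmetric coupling (Barooah and Hespanha, 2005; Yadlapalli et al., 2006). Darbha and Pagilla (2010) studied heterogeneous formations over undirected graphs, and Herman et al. (2015) treated rings with a different Laplacian for each state. More recently, Hansson and Tegling (2023, 2025) have avoided the fragility through serial consensus, which uses information from up to $n$ hops away.

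This paper asks whether the fragility persists on general directed graphs when agents keep one-hop relative feedback but use *different* controllers. The modal decomposition is then unavailable. There is also reason to doubt the conclusion, since mistuning can improve stability margins in platoons (Barooah et al., 2009) and nodal heterogeneity can stabilize other networks (Montanari et al., 2026).

We consider controllers of bounded order with unit static gain and a uniform low-frequency bound (Assumption 1). Let $\mu$ be the smallest modulus of a non-zero Laplacian eigenvalue. When degrees are bounded, $\mu\to0$ if and only if $\mathrm{Re}\,\lambda_2\to0$. For $n\ge3$ we prove three results.

1. If the controllers differ by $h$, consensus requires $\mu\ge c\min\{1,N^{-1}\log(N/h)\}$ (Theorem 3.1). For bounded degrees, the theorem of Tegling et al. is the case $h=0$.
2. However slowly $\mu$ decays, the stabilizing values of a common loop gain in a bounded interval occupy a set whose measure vanishes faster than any power of $\mu$ (Theorem 4.1).
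3. The first bound is attained up to a constant factor, in both $N$ and small $h$, by planar directed graphs of bounded degree (Theorem 5.1). The theorem of Tegling et al. thus becomes false if just two agents may use other gains.

We are not aware of earlier results of this type for non-identical controllers on general directed graphs.

The first proof uses a contour integral in the spirit of Carleman's formula and Bode's integrals. Middleton and Braslavsky (2010) used integrals of the latter kind to study string instability. The second proof adapts the classical subharmonicity of spectra under analytic perturbation (see Ransford, 1995). The construction in the third is related to the stochastic matrices of Mehta and Schulman (2020), which have a large spectral gap despite a bottleneck. It also borrows the use of truncated power series from the nonnegative inverse eigenvalue problem (Kim et al., 2000; Laffey et al., 2012).

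Section 2 introduces the model. Sections 3, 4 and 5 prove the three results in turn, and Section 6 discusses their scope. A determinant estimate is proved in the appendix.

## 2. Problem setup

### 2.1 Network model and definitions

Consider a directed graph on $N\ge2$ nodes with weights $w_{ij}\ge0$. The neighbors of node $i$ are the nodes $j\ne i$ with $w_{ij}>0$, and its degree is $d_i=\sum_{j\ne i}w_{ij}$. The Laplacian is defined by $(Lx)_i=\sum_jw_{ij}(x_i-x_j)$.

We assume that zero is a simple eigenvalue of $L$, since consensus is impossible otherwise. The other eigenvalues are ordered so that $0<\mathrm{Re}\,\lambda_2\le\dots\le\mathrm{Re}\,\lambda_N$. Define
$$\mu=\min_{l\ge2}|\lambda_l|,\qquad \tau=\sum_{l\ge2}\frac1{\lambda_l}.$$
The positive number $\tau$ is Kemeny's constant of the Markov chain generated by $-L$. With $d_{\max}=\max_id_i$, Gershgorin's theorem gives $|\lambda_l-d_{\max}|\le d_{\max}$, and hence
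$$\mathrm{Re}\,\lambda_2\le\mu\le\sqrt{2d_{\max}\mathrm{Re}\,\lambda_2}.\tag{1}$$

Leader-follower networks are included by giving the leader no neighbors. We write $\mathbf j$ for the imaginary unit and $\mathbf 1$ for the vector of ones.

### 2.2 Heterogeneous $n$th order consensus

Each agent obeys $x_i^{(n)}=u_i$. The basic control law is
$$u_i=-\sum_{k=0}^{n-1}a_{ik}\sum_jw_{ij}\big(x_i^{(k)}-x_j^{(k)}\big).\tag{2}$$
Tegling et al. (2023) treat gains that do not depend on $i$. A position gain $a_{i0}>0$ can be absorbed into the weights of agent $i$, so we set $a_{i0}=1$. Thus $L$ is always the Laplacian of the position feedback.

We also allow dynamic controllers $K_i=P_i/Q_i$, where $P_i$ and $Q_i$ are coprime real polynomials. The closed loop is then
$$Q_i(\tfrac{d}{dt})\,x_i^{(n)}=-P_i(\tfrac d{dt})\,(Lx)_i,\qquad i=1,\dots,N.\tag{3}$$
The law (2) corresponds to $K_i(s)=\sum_ka_{ik}s^k$. Individual filters and actuator lags can be included in $K_i$. We write $K(s)=\mathrm{diag}(K_i(s))$.

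### 2.3 Conditions for consensus and scalable stability

The network *achieves consensus* if every solution of (3) satisfies $x_i^{(k)}-x_j^{(k)}\to0$ for all $i,j$ and $0\le k<n$. Following Tegling et al. (2023), a design is *scalably stable* in a graph family if it achieves consensus on every member.

**Lemma 2.1.** *If (3) achieves consensus, then $\det(s^nI+K(s)L)\ne0$ at every $s$ with $\mathrm{Re}\,s>0$ that is not a pole of $K$.*

*Proof.* A non-zero kernel vector $\xi$ cannot be a multiple of $\mathbf 1$, because $L\mathbf 1=0$ and $s\neq0$. The real and imaginary parts of $e^{st}\xi$ solve (3), and at least one of them fails to approach consensus. ∎

### 2.4 Underlying assumption

**Assumption 1 (Uniformly bounded controllers).** There are constants $m$ and $\rho>0$, independent of the agent and of the graph, such that $\deg P_i,\deg Q_i\le m$ and
$$K_i(0)=1,\qquad |K_i(s)-1|\le\tfrac12\quad\text{for }|s|\le\rho.$$

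The law (2) with $|a_{ik}|\le a_{\max}$ satisfies this with $m=n-1$ and $\rho=1/(1+2a_{\max})$. Within these bounds, the controllers may be re-tuned for each graph with full knowledge of it. We measure their *heterogeneity* by
$$h=\max_{i,j}\max_{|s|\le\rho}|K_i(s)-K_j(s)|\in[0,1].$$

In the proofs of Sections 3 and 4 we rescale time so that $\rho=1$. This multiplies $L$ by $\rho^{-n}$ and affects only constants. Schwarz's lemma then gives, for $|s|\le1$,
$$|K_i(s)-1|\le\frac{|s|}2,\qquad\Big|\frac1{K_i(s)}-1\Big|\le|s|,\qquad\Big|\frac{K_1(s)}{K_i(s)}-1\Big|\le2h|s|.\tag{4}$$

## 3. Scale fragility with non-identical controllers

### 3.1 Main result

**Theorem 3.1.** *Let $n\ge3$ and let Assumption 1 hold. There are constants $c,C>0$, depending only on $n,m,\rho$, such that consensus on any directed graph implies*

*(i) $\tau\le CN$, and*

*(ii) $\displaystyle\mu\ge c\min\Big\{1,\frac{\log(N/h)}N\Big\}$, where the minimum is $1$ if $h=0$.*

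In place of a modal decomposition we use a normalized determinant. For a set $S$ of nodes, let $\Delta_S$ be the principal minor of $L$ obtained by deleting the rows and columns in $S$, with the empty minor equal to one. These minors are nonnegative by diagonal dominance. Writing $\Delta_i=\Delta_{\{i\}}$, we have $\sum_i\Delta_i=\prod_{l\ge2}\lambda_l>0$.

Let $W=\{v\in\mathbb C^N:\|v-\mathbf 1\|_\infty\le\frac12\}$. For $t\in\mathbb C$ and $v\in W$, define
$$F(t,v)=\frac{\det(t\,\mathrm{diag}(v)+L)}{t\sum_i\Delta_iv_i}=1+\frac{\sum_{|S|\ge2}\Delta_S\,t^{|S|-1}\prod_{i\in S}v_i}{\sum_i\Delta_iv_i}.\tag{5}$$
This function is holomorphic and depends only on the product $tv$. Moreover,
$$\chi(t):=F(t,\mathbf 1)=\prod_{l\ge2}(1+t/\lambda_l)=1+\tau t+\cdots.$$
The following estimates, whose constants do not depend on $N$, are proved in Appendix A.

**Lemma 3.2.** *Let $v\in W$.*

*(a) $|F(t,v)|\le e^{9\tau|t|}$ for all $t\in\mathbb C$.*

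*(b) If $\mathrm{Re}(tv_i)>0$ for all $i$, then $F(t,v)\ne0$. If $t\ge0$ and $v$ is real, then $F(t,v)\ge1$.*

*(c) If $t\ge0$ and $\|v-\mathbf 1\|_\infty\le\eta\le\frac14$, then $|\arg F(t,v)|\le72\tau t\eta$. The argument is the continuous branch on $[0,\infty)\times W$ that vanishes at $t=0$.*

*Proof of Theorem 3.1.* Put $v(s)=(1/K_i(s))_{i=1}^N$ and $E(s)=F(s^n,v(s))$. By (4), $E$ is holomorphic for $|s|\le\frac12$, and
$$E(s)=1+\tau s^n+O(s^{n+1})\quad\text{as }s\to0.\tag{6}$$
By Lemma 2.1, $E$ has no zero in this disk with $\mathrm{Re}\,s>0$. Clearing denominators gives
$$E(s)=\frac{s^{-n}\det\big(s^n\mathrm{diag}(Q_i)+\mathrm{diag}(P_i)L\big)}{\sum_i\Delta_iQ_i\prod_{j\ne i}P_j},$$
where the numerator is a polynomial. So $E$ is rational, with at most $(n+2m)N$ finite zeros and poles in total.

*Part (i).* Choose $r$ between $1/(48(n+2))$ and $1/(24(n+2))$ such that $E$ has no zero of modulus $r$. Define
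$$\Sigma_r=\{s:|s|\le r,\ 0\le\arg s\le2\pi/n\},\qquad\varphi(s)=s^{-n}+r^{-2n}s^n.$$
On the two rays that bound $\Sigma_r$ we have $s^n\ge0$, so $E\ne0$ there by Lemma 3.2(b).

Every zero $s_k$ of $E$ in $\Sigma_r$ has $\arg s_k\ge\pi/2$. Since $n\ge3$, this gives $n\arg s_k\in[3\pi/2,2\pi]$, and therefore $\mathrm{Re}\,\varphi(s_k)\ge0$. The residue theorem yields
$$0\le\sum_k\mathrm{Re}\,\varphi(s_k)=\mathrm{Re}\,\frac1{2\pi\mathbf j}\oint\varphi(s)\frac{E'(s)}{E(s)}\,ds.\tag{7}$$
The contour is the boundary of $\Sigma_r$, indented at the origin by an arc whose radius we let tend to zero. On the rays and on the outer arc $\varphi$ is real, so these pieces contribute $\frac1{2\pi}\int\varphi\,d\arg E$. We estimate the four pieces separately.

- *Inner arc.* By (6), $\varphi E'/E=n\tau/s+O(1)$. The arc is clockwise and has angle $2\pi/n$, so its contribution tends to $-\tau$.
- *Positive real axis.* Here $E>0$, and the contribution is zero.
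- *Outer arc.* Along a circle that avoids $a$, the total variation of $\arg(s-a)$ is at most $2\pi$. Since $|\varphi|\le2r^{-n}$, the contribution is at most $2(n+2m)Nr^{-n}$.
- *Upper ray.* Let $\theta(y)=\arg E(ye^{2\pi\mathbf j/n})$. By (4) and Lemma 3.2(c), $|\theta(y)|\le72\tau y^{n+1}$. Also $|\varphi'(y)|\le ny^{-n-1}$ for $0<y\le r$. We integrate by parts. The boundary term at the origin vanishes, and the contribution is at most
$$\frac1{2\pi}\Big(2r^{-n}|\theta(r)|+\int_0^rny^{-n-1}|\theta(y)|\,dy\Big)\le12(n+2)r\tau\le\frac\tau2.$$

Inserting these bounds in (7) gives $\tau\le4(n+2m)r^{-n}N$, which proves (i).

*Part (ii).* Let $\delta=\mu^{1/n}$. We may assume $\delta\le1/25$, since (ii) is immediate otherwise. Choose an eigenvalue $\lambda$ with $|\lambda|=\mu$ and $\mathrm{Im}\,\lambda\le0$. Then $-\lambda=s_*^n$ for some $s_*$ with $|s_*|=\delta$ and $0<\arg s_*\le\pi/n\le\pi/3$.

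On the disk $|s-s_*|\le\delta/10$, the principal $n$th root satisfies
$$|s_*K_1(s)^{1/n}-s_*|\le\delta|K_1(s)-1|\le0.55\,\delta^2<\delta/10.$$
By Rouché's theorem, the disk contains a solution $s_0$ of $s=s_*K_1(s)^{1/n}$. Thus $s_0^n=-\lambda K_1(s_0)$, and $s_0$ would be an unstable pole if all agents used $K_1$. We now bound $|E(s_0)|$ from both sides.

For the upper bound, note that $E(s_0)=F(-\lambda,\tilde v)$ with $\tilde v_i=K_1(s_0)/K_i(s_0)$. By (4), $\|\tilde v-\mathbf 1\|_\infty\le2.2h\delta$. The function $F(-\lambda,\cdot)$ vanishes at $\mathbf 1$ and is bounded by $e^{9\tau\mu}$ on $W$. Schwarz's lemma on a complex line through $\mathbf 1$ and $\tilde v$ gives
$$|E(s_0)|\le2\|\tilde v-\mathbf 1\|_\infty e^{9\tau\mu}\le5h\delta e^{9\tau\mu}.\tag{8}$$

For the lower bound, consider
$$U(z)=9\cdot2^n\tau\mu-\log|E(\delta z)|$$
on the half-disk $\{|z|<2,\ \mathrm{Re}\,z>0\}$. It is harmonic because $E$ has no zeros there, and nonnegative by Lemma 3.2(a). By Lemma 3.2(b), $U(1)\le9\cdot2^n\tau\mu$. The points $1$ and $s_0/\delta$ lie within distance $1/10$ of the arc $\{e^{\mathbf j\phi}:0\le\phi\le\pi/3\}$, hence in a fixed compact subset of the half-disk. Harnack's inequality gives $U(s_0/\delta)\le C_0U(1)$ with an absolute constant $C_0$. Therefore
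$$|E(s_0)|\ge\exp(-9\cdot2^nC_0\tau\mu).\tag{9}$$

Combining (8), (9) and part (i), we obtain $5h\delta\ge e^{-C_1N\mu}$ with $C_1=C_1(n,m)$. This is impossible for $h=0$, so in that case $\delta>1/25$, as required. For $h>0$, we use $5\delta\le\sqrt\delta$ to get
$$C_1N\mu\ge\log\frac1h+\frac1{2n}\log\frac1\mu.$$
Finally, $\log(1/\mu)=\log N-\log(N\mu)\ge\log N-N\mu$. Hence $(2nC_1+1)N\mu\ge\log(N/h)$. ∎

**Remark 1.** In a bounded-degree family, (1) and the case $h=0$ give Theorem 3.1 of Tegling et al. (2023). Its conclusion persists, with no condition on the rate at which $\mathrm{Re}\,\lambda_2$ decays, whenever $h\le e^{-\alpha N}$ for a fixed $\alpha>0$.

### 3.2 Affected classes of graphs

Since $h\le1$, one consequence of Theorem 3.1 holds for every level of heterogeneity.

**Corollary 3.3.** *If $n\ge3$, no design satisfying Assumption 1 is scalably stable in a graph family with $\mu=o(N^{-1}\log N)$ as $N\to\infty$.*

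The logarithm matters, because several standard estimates give only $\mu=O(1/N)$. Suppose each agent has at most $q$ neighbors and all weights are at most $w_{\max}$. The corollary then covers:

- undirected planar graphs, where $\mu\le8qw_{\max}/N$ (Spielman and Teng, 2007);
- undirected graphs in which one node is made a leader, where $\mu\le qw_{\max}/(N-1)$ (Tegling et al., 2023, Lemma 3.2);
- directed rings with unit weights, where $\mu=2\sin(\pi/N)$.

In the first two cases, absorbing unequal position gains $0<a_{i0}\le a_{\max}$ into the weights increases $\mu$ by at most a factor $a_{\max}$. This follows from $L^{1/2}\mathrm{diag}(a_{i0})L^{1/2}\preceq a_{\max}L$, applied to the symmetric Laplacian or its grounded version.

## 4. Scale fragility for almost every loop gain

Corollary 3.3 does not cover families in which $\mu$ decays slowly, such as three-dimensional lattices. We now show that any stable design in such a family has a vanishing gain margin.

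**Theorem 4.1.** *Let $n\ge3$, let Assumption 1 hold, and fix $\bar\kappa>0$. On any directed graph, the values $\kappa\in(0,\bar\kappa]$ for which the controllers $\kappa K_1,\dots,\kappa K_N$ achieve consensus lie in a set of Lebesgue measure at most*
$$C\exp(-c\mu^{-\beta}),$$
*where $\beta=1/7$ for $n=3$ and $\beta=1/2$ for $n\ge4$. The constants $c,C>0$ depend only on $n,\rho,\bar\kappa$.*

By scaling $L$ we may take $\bar\kappa=1$. We substitute $\kappa=\zeta^n$ and $s=\zeta\sigma$, and then let $\zeta$ be complex. With $v(s)=(1/K_i(s))_i$ as before, define
$$D(\sigma,\zeta)=F(\sigma^n,v(\zeta\sigma)),\qquad|\sigma|<\tfrac18,\quad|\zeta|<2.$$
At $\zeta=0$ the heterogeneity disappears, since $D(\sigma,0)=\chi(\sigma^n)$.

Let $Z$ be the set of $\zeta\in[0,1]$ for which $D(\cdot,\zeta)$ has no zero with $\mathrm{Re}\,\sigma>0$. Since $D(0,\zeta)=1$, Hurwitz's theorem shows that $Z$ is compact. By Lemma 2.1, $Z$ contains $\kappa^{1/n}$ for every stabilizing $\kappa\le1$. If $Z$ has measure $\ell$, these gains therefore lie in a set of measure at most $n\ell$. We may assume $\ell>0$.

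By (4), $|\arg v_i(\zeta\sigma)|\le\arcsin(2|\sigma|)\le\pi|\sigma|$. Let $0<r<1/8$. By Lemma 3.2(b), every zero of $D$ with $\sigma\in\Sigma_r$ satisfies $\sigma\ne0$ and
$$\frac\pi2-\pi r\le n\arg\sigma\le\frac{3\pi}2+\pi r.\tag{10}$$
In particular $\frac n2\arg\sigma\in[\pi/6,5\pi/6]$. At these zeros, the harmonic function $\psi_r(\sigma)=2\,\mathrm{Im}\big((\sigma/r)^{n/2}\big)$ thus obeys
$$|\sigma/r|^{n/2}\le\psi_r(\sigma)\le2|\sigma/r|^{n/2}.\tag{11}$$

The next lemma bounds $\ell$ in terms of the location of a single zero.

**Lemma 4.2.** *Let $0<r<1/8$, and let $\psi$ be harmonic on $\mathbb C\setminus(-\infty,0]$. Suppose that at every zero $(\sigma,\zeta)$ of $D$ with $\sigma\in\Sigma_r$ we have $\psi(\sigma)\ge0$, and that $\psi(\sigma)\ge1$ if in addition $|\sigma|=r$ or $\zeta\in Z$. Then every such zero with $|\zeta|\le1$ satisfies*
$$\psi(\sigma)\ge\frac{\log(5/4)}{\log(6e/\ell)}.\tag{12}$$

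*Proof.* For $|\zeta|<2$, let
$$V(\zeta)=\min\big(\{1\}\cup\{\psi(\sigma):\sigma\in\Sigma_r,\ D(\sigma,\zeta)=0\}\big).$$
Then $V\ge0$, and $V=1$ on $Z$. Since $\Sigma_r$ is compact and limits of zeros are zeros, $V$ is lower semicontinuous.

We claim that $V$ is superharmonic. The super-mean inequality is trivial at points where $V=1$. If $V(\zeta_0)<1$, the minimum is attained at a zero $\sigma_0$, which is interior to $\Sigma_r$ by (10) and the hypothesis. Let $k$ be its multiplicity, and write $\psi=\mathrm{Re}\,\Psi$ with $\Psi$ holomorphic. For $\zeta$ near $\zeta_0$, a small circle around $\sigma_0$ encloses exactly $k$ zeros. The average of $\psi$ over them is
$$\mathrm{Re}\,\frac1{2\pi\mathbf jk}\oint\Psi(\sigma)\frac{\partial_\sigma D(\sigma,\zeta)}{D(\sigma,\zeta)}\,d\sigma.$$
This is harmonic in $\zeta$, is at least $V(\zeta)$, and equals $V(\zeta_0)$ at $\zeta_0$. The super-mean inequality on small circles follows, proving the claim.

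We compare $V$ with the Green potential
$$G(\zeta)=\frac1\ell\int_Z\log\Big|\frac{4-\zeta t}{2(\zeta-t)}\Big|\,dt.$$
It is continuous on $|\zeta|\le2$, harmonic off $Z$, and zero on $|\zeta|=2$. The integrand is at most $\log(3/|\mathrm{Re}\,\zeta-t|)$. Among sets of measure $\ell$, the integral of this bound is largest for an interval centered at $\mathrm{Re}\,\zeta$, which gives $G\le\log(6e/\ell)$.

The minimum principle on the disk with $Z$ removed now yields $V\ge G/\log(6e/\ell)$. The same inequality holds on $Z$, where $V=1$. For $|\zeta|\le1$ the integrand is at least $\log(5/4)$, and (12) follows. ∎

*Proof of Theorem 4.1.* It suffices to treat small $\mu$, since $C$ can be enlarged. The function $D(\cdot,0)$ has a zero $\sigma_0$ with $|\sigma_0|=\mu^{1/n}$ and $0<\arg\sigma_0<2\pi/n$.

First let $n\ge4$, and take $r=1/9$ and $\mu<r^n$. By (10), all zeros in $\Sigma_r$ have positive real part, so there are none when $\zeta\in Z$. Lemma 4.2 applies to $\psi_r$. Evaluated at $(\sigma_0,0)$, it shows that the right side of (12) is at most $2\cdot3^n\sqrt\mu$.

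Now let $n=3$. Put $\eta=\mu^{1/7}<1/8$ and $r_1=\eta^{5/3}$, so that $|\sigma_0/r_1|^{3/2}=\eta$. If $D$ has no zero in $\Sigma_{r_1}\times Z$, the same argument with $\psi_{r_1}$ bounds the right side of (12) by $2\eta$.

Otherwise, let $(\sigma_1,\zeta_1)$ be such a zero. By the definition of $Z$, $\arg\sigma_1\ge\pi/2$. Set
$$\sigma_2=e^{2\pi\mathbf j/3}\,\overline{\sigma_1},\qquad\zeta_2=e^{-2\pi\mathbf j/3}\zeta_1.$$
Then $\sigma_2^3=\overline{\sigma_1^3}$ and $\zeta_2\sigma_2=\overline{\zeta_1\sigma_1}$. Since $L$ and the $K_i$ are real, $D(\sigma_2,\zeta_2)=0$. Moreover, $|\zeta_2|\le1$ and $0\le\arg\sigma_2\le\pi/6$. We apply Lemma 4.2 with $r=\eta$ and
$$\psi(\sigma)=\psi_\eta(\sigma)+\Big(\frac3\pi\arg\sigma-\frac12+\eta\Big).$$
The bracket is nonnegative at all zeros in $\Sigma_\eta$ by (10). It is at least one at zeros with $\zeta\in Z$, since these have $\arg\sigma\ge\pi/2$. Together with (11), this verifies the hypotheses. The right side of (12) is therefore at most
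$$\psi(\sigma_2)\le2(r_1/\eta)^{3/2}+\eta=3\eta.$$

In every case, solving for $\ell$ gives $\ell\le6e\exp(-c\mu^{-\beta})$. ∎

**Corollary 4.3.** *Let $n\ge3$, and consider a family of directed graphs with bounded degrees and $\mathrm{Re}\,\lambda_2\to0$. Choose controllers for each graph subject to Assumption 1. Then the design $\kappa K_i$ fails to be scalably stable for almost every $\kappa>0$.*

*Proof.* By (1), $\mu\to0$. A scalably stable $\kappa\le\bar\kappa$ belongs to the set in Theorem 4.1 for every graph in the family, and the measures of these sets tend to zero. Now let $\bar\kappa$ run through the positive integers. ∎

## 5. Retrieving scalable stability by mistuning

We next show that Theorem 3.1(ii) is sharp, and that "almost every" cannot be replaced by "every" in Corollary 4.3.

For $0<\varepsilon\le\frac12$, define
$$p_\circ(s)=(s+1)^{n-2}(s+1-\varepsilon)(s+1+\varepsilon),\qquad p_\pm(s)=(s+1)^{n-1}(s+1\pm\varepsilon).$$
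These polynomials satisfy
$$\frac1{p_+}+\frac1{p_-}=\frac2{p_\circ}.\tag{13}$$
Each of them gives a controller $(p(s)-s^n)/p(0)$ of the form (2) with positive gains. We call these $K_\circ$, $K_+$ and $K_-$. For example, when $n=3$,
$$K_\circ(s)=1+\frac{(3-\varepsilon^2)s+3s^2}{1-\varepsilon^2},\qquad K_\pm(s)=1+\frac{(3\pm2\varepsilon)s+(3\pm\varepsilon)s^2}{1\pm\varepsilon}.$$

The gains are smooth functions of $\varepsilon\in[0,\frac12]$, and the three controllers coincide only at $\varepsilon=0$. Hence Assumption 1 holds with $m$ and $\rho$ depending only on $n$, and $0<h\le C_n\varepsilon$. By continuity, every sufficiently small $h>0$ occurs.

**Theorem 5.1.** *Let $n\ge3$, $0<\varepsilon\le\frac12$ and $N=5T+1$ with an integer $T\ge2$. There is a strongly connected planar directed graph on $N$ nodes, with degrees at most $3/2$ and at most three edges entering and three leaving each node, with the following properties.*

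*(i) If one designated agent uses $K_+$, another uses $K_-$, and all others use $K_\circ$, then the network achieves consensus. Its non-zero poles belong to a finite set that does not depend on $N$.*

*(ii) For a constant $C$ depending only on $n$,*
$$\mathrm{Re}\,\lambda_2\le\mu\le C\min\Big\{1,\frac{\log(N/h)}N\Big\}.$$

*Proof.* We build a stochastic matrix whose determinant contains an exact cancellation. The identity (13) preserves this cancellation in the closed loop, whereas it fails in the Laplacian.

*A polynomial identity.* The Taylor coefficients of $1-\sqrt{1-z}$ are
$$g_k=\frac1{2k}\prod_{l=1}^{k-1}\Big(1-\frac1{2l}\Big)\ge\frac1{2k^2},\qquad k\ge1,$$
and they sum to one. Let $g(z)=\sum_{k=1}^Tg_kz^k$ and $b=1-g(1)>0$. The polynomial $(1-g)^2$ agrees with $1-z$ up to degree $T$. Its coefficients of degrees $T+1,\dots,2T$ are those of $g^2$, and so are positive. Hence
$$(1-g(z))^2=1-z+bz^Tf(z),\qquad f(z)=\sum_{k=1}^Tf_kz^k,\quad f_k>0.\tag{14}$$
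Setting $z=1$ gives $f(1)=b$. The numbers
$$\alpha_k=b+\sum_{l=k}^Tg_l,\qquad\alpha_k'=\sum_{l=k}^T(g_l+f_l)$$
therefore satisfy $\alpha_1=\alpha_1'=1$.

*The graph.* Take nodes $A_k,A_k',B_k,B_k',B_k''$ for $k=1,\dots,T$, and write $A_{T+1}=B_1$. Define a row-stochastic matrix $M$ by the following entries.

| Edge | Entry of $M$ |
|---|---|
| $A_k\to A_k'$ | $g_k/\alpha_k$ |
| $A_k\to A_{k+1}$ | $\alpha_{k+1}/\alpha_k$ |
| $B_k\to B_k'$ | $g_k/\alpha_k'$ |
| $B_k\to B_k''$ | $f_k/\alpha_k'$ |
| $B_k\to B_{k+1}$, for $k<T$ | $\alpha_{k+1}'/\alpha_k'$ |
| each edge of $B_T'\to\dots\to B_1'\to B_1$ | $1$ |
| each edge of $B_T''\to\dots\to B_1''\to A_T'\to\dots\to A_1'\to A_1$ | $1$ |

Place $A_k$ at $(k,0)$ and $A_k'$ at $(k,-1)$. Place $B_k'$, $B_k$ and $B_k''$ at $(T+k,1)$, $(T+k,0)$ and $(T+k,-1)$. All edges are then grid edges, so the graph is planar.

Now replace $B_T'$ by two parallel copies, labeled $+$ and $-$. Each receives half of the entry from $B_T$ and has entry one towards $B_{T-1}'$. The resulting graph has $N$ nodes, is planar and strongly connected, and has at most three edges entering and three leaving each node.

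Assign $p_i=p_\pm$ to the two copies and $p_i=p_\circ$ to all other nodes, and set
$$L=\mathrm{diag}(p_i(0))\,(I-M).$$
The degrees are $p_i(0)\le3/2$.

*A determinant formula.* Let $X$ be diagonal, with entries $x_\pm$ at the two copies and $x$ elsewhere, and put $y=(x_++x_-)/2$. Every directed cycle passes through $A_1$ or $B_1$, so the block of $XM$ on the other nodes is nilpotent. Taking the Schur complement gives $\det(I-XM)=\det(I_2-H)$. Here $H$ sums the $XM$-weights of the paths that start and end in $\{A_1,B_1\}$ and avoid this set in between. The products along these paths telescope, so
$$H=\begin{bmatrix}g(x^2)&bx^T\\x^Tf(x^2)&g(x^2)+g_Tx^{2T-1}(y-x)\end{bmatrix}.$$
By (14),
$$\det(I-XM)=1-x^2+(y-x)\,g_Tx^{2T-1}\big(g(x^2)-1\big).\tag{15}$$

*Part (i).* With $X=\mathrm{diag}(1-s^n/p_i(s))$, we have
$$s^nI+K(s)L=\mathrm{diag}(p_i(s))\,(I-XM).$$
By (13), $y=x$. So (15) gives the closed-loop characteristic polynomial
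$$\det(s^nI+K(s)L)=s^n\,(2p_\circ-s^n)\,p_\circ^{N-4}\,p_+\,p_-.$$
The polynomials $p_\circ$ and $p_\pm$ are Hurwitz. So is $2p_\circ-s^n$, because $|p_\circ(s)|>|s|^n$ for $\mathrm{Re}\,s\ge0$. The factor $s^n$ belongs to the invariant subspace of consensus states. The dynamics modulo that subspace are therefore exponentially stable, which proves (i).

*Part (ii).* Let $\lambda=(1-\varepsilon^2)t$ with $0<t\le\frac12$. Then $\lambda<p_i(0)$ for all $i$, and
$$L-\lambda I=\mathrm{diag}(p_i(0)-\lambda)\,(I-XM),\qquad x=\frac1{1-t},\quad x_\pm=\frac1{1-(1\mp\varepsilon)t}.$$
This time
$$y-x=\frac{\varepsilon^2t^2}{(1-t)\big((1-t)^2-\varepsilon^2t^2\big)}\ge\varepsilon^2t^2.$$
Let $\Theta(t)$ denote the right side of (15). As $t\to0$, we have $\Theta(t)=-2t+O(t^2)$, which is negative for small $t>0$.

Put $t_*=4T^{-1}\log(T/\varepsilon)$, and suppose first that $t_*\le\frac12$. At $t=t_*$ we have $x\ge e^{t_*}$, so
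$$g_Tx^{2T-1}\ge\frac{e^{Tt_*}}{2T^2}=\frac{T^2}{2\varepsilon^4}\ge2.$$
In particular $g(x^2)-1\ge1$. We also have $x^2-1\le6t_*$ and $Tt_*>4$. Hence
$$\Theta(t_*)\ge-6t_*+\frac{T^2t_*^2}{2\varepsilon^2}>0.$$
Thus $\Theta$ vanishes in $(0,t_*)$, and $L$ has a real eigenvalue in $(0,t_*)$.

If instead $t_*>\frac12$, we use the bound $\mu\le2d_{\max}\le3$, which always holds. In both cases $\mu\le\min\{3,6t_*\}$. Since $h\le\min\{1,C_n\varepsilon\}$ and $N=5T+1$, this proves (ii). ∎

**Remark 2.** For fixed $\varepsilon$, the three sets of gains do not depend on $N$, while $\mathrm{Re}\,\lambda_2\to0$. By Remark 1, every fixed choice of identical gains fails on the large members of this family. In particular, resetting the two mistuned agents to $K_\circ$ destroys consensus.

## 6. Discussion

### 6.1 What heterogeneity can achieve

Under Assumption 1 and for $n\ge3$, identical controllers need $\mu$ to stay bounded away from zero. On suitable directed graphs, a fixed amount of heterogeneity lowers this requirement to order $N^{-1}\log N$, and on no graph can it be lowered further. The improvement depends on precise tuning. The poles in Theorem 5.1 do not move as the network grows, yet by Theorem 4.1 the gain margin decays faster than any power of $N$. Pole locations alone are therefore a poor certificate of scalability in heterogeneous networks.

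### 6.2 Scope of the results

Our bounds concern $\mu$, and translating them to $\mathrm{Re}\,\lambda_2$ uses bounded degrees. For identical static gains, the theorem of Tegling et al. (2023) also covers families with unbounded degrees in which $\mathrm{Re}\,\lambda_2\to0$ while $\mu$ does not. We do not extend that case.

The sharpness result refers to the class of directed graphs. We do not claim that the threshold is optimal within subclasses such as undirected graphs, or that the exponents $\beta$ are optimal.

Finally, each agent in (3) applies one controller to the weighted sum of its measurements. Designs with different dynamics on each edge, with multi-hop information or with absolute feedback lie outside this model.

## Appendix A. Proof of Lemma 3.2

We first show that
$$\chi(t)\le e^{2\tau t}\qquad\text{for }t\ge0.\tag{16}$$
Let $L_i$ be $L$ with row and column $i$ deleted. If $\Delta_i>0$, Cramer's rule gives $\mathrm{tr}\,L_i^{-1}=\sum_{j\ne i}\Delta_{\{i,j\}}/\Delta_i$. Hence
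$$\sum_{i:\Delta_i>0}\Delta_i\,\mathrm{tr}\,L_i^{-1}\le2\sum_{|S|=2}\Delta_S=2\tau\sum_i\Delta_i.$$
We can therefore fix $i$ with $\Delta_i>0$ and $\mathrm{tr}\,L_i^{-1}\le2\tau$.

For $t>0$, the matrices $R=(tI+L)^{-1}$ and $(tI+L_i)^{-1}$ are entrywise nonnegative, as inverses of strictly diagonally dominant M-matrices. For $j\ne i$ we have $(t+d_j)R_{ji}=\sum_{k\ne j}w_{jk}R_{ki}$, so the largest entry in column $i$ of $R$ is $R_{ii}$.

Every column of the adjugate of $L$ is a multiple of $\mathbf 1$. Every row of the adjugate therefore equals $(\Delta_1,\dots,\Delta_N)$, which is thus a left null vector of $L$. It follows that
$$\frac{\Delta_i}t=\sum_j\Delta_jR_{ji}\le R_{ii}\sum_j\Delta_j=\frac{\det(tI+L_i)}{t\,\chi(t)}.$$
Hence $\chi(t)\le\det(I+tL_i^{-1})$. The logarithm of this determinant has derivative $\mathrm{tr}(tI+L_i)^{-1}$ and second derivative $-\mathrm{tr}(tI+L_i)^{-2}\le0$. It is therefore at most $t\,\mathrm{tr}\,L_i^{-1}\le2\tau t$, which proves (16).

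*(a)* On $W$ we have $|v_i|\le\frac32$ and $|\sum_i\Delta_iv_i|\ge\frac12\sum_i\Delta_i$. By (5) and (16),
$$|F(t,v)-1|\le3\big(\chi(\tfrac32|t|)-1\big)\le3(e^{3\tau|t|}-1)\le e^{9\tau|t|}-1.$$

*(b)* If $\mathrm{Re}(tv_i)>0$ for all $i$, the matrix $t\,\mathrm{diag}(v)+L$ is strictly diagonally dominant, and hence invertible. If $t\ge0$ and $v$ is real, all terms in (5) are nonnegative.

*(c)* By (b), $F$ has a continuous logarithm on the convex set $[0,\infty)\times W$ that vanishes at $t=0$. This logarithm is real at $v=\mathbf 1$, so we may assume $\eta>0$. The function
$$\Gamma(z)=\log F\Big(t,\ \mathbf 1+\frac{z(v-\mathbf 1)}{2\eta}\Big)-\log\chi(t)$$
is holomorphic on the unit disk. It satisfies $\Gamma(0)=0$, and $\mathrm{Re}\,\Gamma\le9\tau t$ by (a) and $\chi(t)\ge1$. The Borel–Carathéodory inequality gives $|\Gamma(z)|\le18\tau t|z|/(1-|z|)$. Taking $z=2\eta\le\frac12$, we obtain $|\arg F(t,v)|\le72\tau t\eta$. ∎
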